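\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\KSD}{\mathrm{KSD}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Exp}{Exp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

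\title{Pointwise Domination by the Product Target and\\
Gibbs Asymptotics for Langevin-Regularized SVGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The invariant law of the $N$-particle Langevin-regularized Stein variational
gradient descent (SVGD) is in general neither explicit nor reversible.
Banerjee and Kim bounded the long-time mean of the log-likelihood ratio between
the particles and $N$ independent draws from the target by an explicit constant.
We ask whether this bound holds at every configuration. We prove that it does,
with the same constant, for all large $N$. The target may be any log-Sobolev law
whose potential is $C^3$ with bounded Hessian, and the kernel may be Gaussian,
inverse multiquadric or sufficiently smooth Mat\'ern, of any strength. The
supremum of the likelihood ratio converges to an explicit Fredholm determinant.
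From a warm start, the same bound holds for the last iterate after time
$O(\log N)$. Hence, for every nonnegative loss, the particles are at most a
fixed factor worse than an i.i.d.\ sample.

For general smooth bounded kernels we also determine the shape of the invariant
density. On configurations with bounded second moment it obeys two-sided
Gaussian bounds, uniformly in $N$, in terms of the kernel Stein discrepancy
integrated along the Langevin flow. Near the target it is pointwise asymptotic
to a Gibbs density whose positive semidefinite pair potential solves a Riccati
equation.
\end{abstract}

\section{Introduction}

\subsection{Background: the entropy bound for Langevin-regularized SVGD}

SVGD \cite{LW16} approximates a target $\pi\propto e^{-V}$ on $\R^d$ by
particles that interact through a positive-definite kernel $k$. Adding a
Langevin component of strength $\varepsilon>0$, as in \cite{ZZCC20,PBS24}, gives
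\begin{equation}\label{eq:sde}
 dX_i=\Big\{\frac1N\sum_{j=1}^NB(X_i,X_j)-\varepsilon\nabla V(X_i)\Big\}dt
      +\sqrt{2\varepsilon}\,dW_i,\qquad 1\le i\le N,
\end{equation}
where $B(x,x')=-k(x,x')\nabla V(x')+\nabla_2k(x,x')$. Write $P_t^N$ for the
joint law and $\Pi_N=\pi^{\otimes N}$. The mean-field limit of \eqref{eq:sde}
preserves $\pi$, but the finite system does not preserve $\Pi_N$.

Banerjee, Balasubramanian and Ghosal \cite{BBG24} observed that the
$\Pi_N$-divergence of the Stein drift equals $N$ times the squared kernel Stein
discrepancy (KSD) of the empirical measure, minus a diagonal term bounded above
by a constant $C^\star$. Banerjee and Kim \cite[Theorem 4.5]{BK26} combined this
identity with a log-Sobolev inequality (LSI) of constant $\alpha$ to obtain
\begin{equation}\label{eq:BK}
 \KL(P_t^N\|\Pi_N)\le e^{-2\varepsilon\alpha t}\KL(P_0^N\|\Pi_N)+\gamma,
 \qquad \gamma:=\frac{C^\star}{2\varepsilon\alpha}.
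\end{equation}
This estimate underlies their uniform-in-time propagation of chaos results. If
$\rho_N$ is the density of the invariant law $P_\infty^N$ with respect to
$\Pi_N$, it says that $\log\rho_N$ is at most $\gamma$ \emph{on average}.

\subsection{The pointwise problem}

We ask whether the averaging can be removed:
\begin{center}
\emph{Is $\log\rho_N(X)\le\gamma$ at every configuration $X$?}
\end{center}
The difference matters for rare events. An entropy bound gives only
$P_\infty^N(E)\le(\gamma+\log2)/\log(1/\Pi_N(E))$. It therefore allows a failure
of probability $e^{-N}$ under independent sampling to have probability of order
$1/N$ under SVGD. A pointwise bound gives $P_\infty^N(E)\le e^\gamma\Pi_N(E)$, so
that every tail inequality for i.i.d.\ samples transfers with its exponent
intact.

Such a bound is not a consequence of stability. Section~\ref{sec:examples}
exhibits a contractive Gaussian system whose entropy is bounded in $N$ and whose
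likelihood ratio is unbounded. For a reversible system with a positive
semidefinite pair potential, on the other hand, domination can be read off the
Gibbs formula. Mean-field Gibbs laws have a well-developed asymptotic theory
\cite{BAB90,BAZ99}, and repulsive ones have been proposed for quadrature
\cite{RBM24}. The drift in \eqref{eq:sde} is generally not a gradient, so no
such formula is available.

Monmarch\'e and Wang \cite{MW23} estimate non-explicit invariant log-densities
by stochastic control, which is the closest method to ours that we know. Their
estimates concern a fixed state space. Uniform-in-$N$ results for
non-reversible mean-field systems, such as \cite{JW18,HKMR25,BK26}, are in
integrated norms. We know of no earlier $N$-independent pointwise bound on the
joint density of such a system when its invariant law is not explicit.
Table~\ref{tab:work} summarizes the comparison.

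\begin{table}[t]
\centering\footnotesize
\caption{What is known about the long-time particle law.}\label{tab:work}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.22\textwidth}p{0.28\textwidth}p{0.41\textwidth}}
\hline
Work & Dynamics & Conclusion\\ \hline
N\"usken--Renger \cite{NR23} & SVGD with kernel-correlated noise
 & $\Pi_N$ is invariant, by the choice of noise\\
Priser--Bianchi--Salim \cite{PBS24} & Discrete-time form of \eqref{eq:sde}
 & Limit points of the empirical measure approach $\pi$ as $N\to\infty$\\
Banerjee--Kim \cite{BK26} & \eqref{eq:sde}
 & Mean log-likelihood ratio at most $\gamma$\\
This paper & \eqref{eq:sde}
 & Maximal log-likelihood ratio tends to $\gamma_*<\gamma$; two-sided density
   bounds\\ \hline
\end{tabular}
\end{table}

\subsection{Main contributions}

Let $L=-\Delta+\nabla V\cdot\nabla$ and $Q_t=e^{-\varepsilon tL}$, and let $A$
be the integral operator of the Stein kernel on $L^2(\pi)$. The operator $A$
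describes mean-field SVGD linearized at the target; see \cite{DNS23}. Put
\begin{equation}\label{eq:Sigma}
 \Sigma:=\Id-2\int_0^\infty e^{-t(\varepsilon L+A)}A\,e^{-t(\varepsilon L+A)}\,dt,
 \qquad \gamma_*:=-\tfrac12\log\det\Sigma .
\end{equation}

\textbf{1. Domination by the product target, with the optimal constant.}
For translation-invariant kernels with locally nondegenerate spectral density,
Theorem~\ref{thm:sup} shows that
\[
 \sup_N\sup_X\rho_N(X)<\infty,\qquad
 \lim_{N\to\infty}\ \sup_X\ \log\rho_N(X)=\gamma_*<\gamma .
\]
The answer to the question is thus yes for all large $N$. Equivalently, the
equilibrium particles have the law of an i.i.d.\ sample from $\pi$ that has
passed one accept--reject test, whose acceptance probability tends to
$e^{-\gamma_*}$. This resembles rerandomization in experimental design
\cite{MR12}. Corollary~\ref{cor:last} extends the bound to the last iterate.
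\medskip

\textbf{2. The shape of the invariant density.}
The test is governed by the discrepancy
\begin{equation}\label{eq:D}
 \mathcal D^2(\mu):=\int_0^\infty\KSD^2(\mu Q_s\|\pi)\,ds .
\end{equation}
Let $\mu_X^N$ be the empirical measure of $X$. Under the target and KSD-kernel
conditions of \cite{BK26} alone, Theorem~\ref{thm:two} gives
\[
 c\,e^{-CN\mathcal D^2(\mu_X^N)}\le\rho_N(X)\le C\,e^{-cN\mathcal D^2(\mu_X^N)}
\]
for all $N$ and all configurations with second moment at most $M$, with constants
depending on $M$ but not on $N$. In this region, a macroscopic error that
$\mathcal D$ detects is exponentially less likely than under independent
sampling. The same theorem identifies the exponent near the target. If $\cR$ is
the kernel of $\Sigma^{-1}-\Id$, then
\[
 \log\rho_N(X)=\gamma_*-\frac1{2N}\sum_{i,j}\cR(x_i,x_j)+o(1)
\]
along every sequence of configurations with $W_2(\mu_X^N,\pi)\to0$ and
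$N\mathcal D^2(\mu_X^N)=O(1)$.
\medskip

The proofs start from a Feynman--Kac formula for $\rho_N$ whose weight grows at
rate at most $C^\star$. A given configuration may take time of order $\log N$ to
be forgotten, so this alone bounds $\rho_N$ by a power of $N$. To remove the
power, we construct a quadratic energy whose It\^o correction cancels the
diagonal term exactly at the target. We multiply it by a time-dependent inverse
temperature, whose variation absorbs the nonlinear errors at a total cost
independent of $N$.

\subsection{Organization}

Sections~\ref{sec:setup} and~\ref{sec:ass} contain the notation, the assumptions
and the Feynman--Kac formula. Section~\ref{sec:R} constructs the pair potential,
and Section~\ref{sec:comp} compares $\rho_N$ with the associated Gibbs density.
Section~\ref{sec:dom} proves global domination. Examples and open questions
follow in Sections~\ref{sec:examples} and~\ref{sec:disc}. The appendix proves
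two auxiliary semigroup estimates.

\section{Setup and notation}\label{sec:setup}

Let $\mathcal H^d$ be the vector-valued reproducing kernel Hilbert space of $k$.
We write $\mu(f)=\int f\,d\mu$ and set
\[
 \xi(x):=B(\cdot,x)\in\mathcal H^d,\qquad \KSD(\mu\|\pi):=\|\mu(\xi)\|.
\]
Thus $\langle\phi,\xi(x)\rangle=\nabla\cdot\phi(x)-\nabla V(x)\cdot\phi(x)$ for
$\phi\in\mathcal H^d$. For $\eta\in L^2(\pi)$ let $\mathsf s\eta:=\pi(\eta\xi)$.
Then $A=\mathsf s^*\mathsf s$.

For $X=(x_1,\dots,x_N)$ define
\[
 m_2(X):=\frac1N\sum_i|x_i|^2,\qquad y(X):=\frac1{\sqrt N}\sum_i\xi(x_i),\qquad
 F_i(X):=\frac1N\sum_jB(x_i,x_j).
\]
Note that $\|y(X)\|^2=N\KSD^2(\mu_X^N\|\pi)$, and that $\sqrt N F_i(X)$ is the
value of the vector field $y(X)$ at $x_i$. The diagonal term is
\[
 c^\star(x):=\nabla_2k(x,x)\cdot\nabla V(x)+k(x,x)\Delta V(x)-\Delta_2k(x,x),
 \qquad \bar c(X):=\mu_X^N(c^\star).
\]
Fix $k_\infty>0$ with $k(x,x)\le k_\infty$. The identity of \cite{BBG24}, in the
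form \cite[Lemma 4.4]{BK26}, and the reproducing property give
\begin{equation}\label{eq:div}
 \sum_i\{\nabla_i\cdot F_i-\nabla V(x_i)\cdot F_i\}=\|y\|^2-\bar c,
 \qquad |F|^2\le k_\infty\|y\|^2 .
\end{equation}

We use $\|\cdot\|_q$ and $\cE(f,h)=\int\nabla f\cdot\nabla h$ for norms and
Dirichlet forms with respect to $\pi$ or $\Pi_N$, and write $\cE(f)=\cE(f,f)$.
For a continuous local martingale $\cM$ started at zero,
$\Exp(\cM)=e^{\cM-\langle\cM\rangle/2}$. Since $\Exp(q\cM)$ is a
supermartingale, at every bounded stopping time
\begin{equation}\label{eq:Exp}
 \big\|\Exp(\cM)\,e^{-(q-1)\langle\cM\rangle/2}\big\|_{L^q}\le1,\qquad q\ge1.
\end{equation}
Constants $c,C>0$ and thresholds for ``large $N$'' may depend on
$V,k,\varepsilon,d$, and on a moment level $M$ once it is fixed. They do not
depend on $N$, on time or on the configuration.

\section{Assumptions and the invariant law}\label{sec:ass}

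\begin{assumption}[Target and kernel]\label{ass:main}
The potential is $C^3$ with bounded Hessian, and $\pi$ satisfies the LSI
$I(\nu\|\pi)\ge2\alpha\KL(\nu\|\pi)$ for some $\alpha>0$, where $I$ is the
relative Fisher information. The kernel is symmetric, positive definite and in
$C_b^4$, and $C^\star:=\max\{0,\sup c^\star\}<\infty$.
\end{assumption}

\begin{assumption}[Stationary kernel with full spectrum]\label{ass:stat}
We have $k(x,x')=\int e^{i\zeta\cdot(x-x')}\widehat\Psi(\zeta)\,d\zeta$, where
$\widehat\Psi$ has a positive lower bound on each compact set.
\end{assumption}

Assumption~\ref{ass:main} consists of the conditions on $V$ and $k$ in
\cite[Assumptions 3.1 and 3.2]{BK26}, and is in force throughout.
Assumption~\ref{ass:stat} is needed only for the results of
Section~\ref{sec:dom}.

The drift in \eqref{eq:sde} is locally Lipschitz with linear growth, so the
equation is well posed. By \cite[Lemma B.2]{BK26},
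\begin{equation}\label{eq:xi}
 \pi(\xi)=0,\qquad\|\xi(x)\|\le C(1+|x|),\qquad
 \|\xi(x)-\xi(x')\|\le C(1+|x'|)|x-x'|.
\end{equation}
We use freely the standard consequences of the LSI \cite{BGL14}: tensorization,
the Poincar\'e and Talagrand inequalities, Gaussian integrability and
hypercontractivity. Put $\lambda:=\varepsilon\alpha$, and let $q_t(x,\cdot)$ be
the density of $\delta_xQ_t$ with respect to $\pi$. Derivatives of
Hilbert-valued functions are taken weakly.

\begin{lemma}[One-particle Langevin estimates]\label{lem:lang}
There is $c_0>0$ such that, for $t>0$,
\begin{align}
 \KL(\nu Q_t\|\pi)&\le C(t\wedge1)^{-1}e^{-2\lambda t}W_2^2(\nu,\pi),\label{eq:La}\\
 \|q_t(x,\cdot)\|_2&\le\exp\{Ce^{-2\lambda t}(1+|x|^2)\}\qquad(t\ge1),\label{eq:Lb}\\
 Q_t(e^{c_0|\cdot|^2})(x)&\le C\exp\{Ce^{-2\lambda t}|x|^2\},\label{eq:Lc}\\
 \|Q_t\xi(x)\|+\|\nabla Q_t\xi(x)\|&\le Ce^{-\lambda t}(1+|x|).\label{eq:Ld}
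\end{align}
\end{lemma}

\begin{proof}
The lower bound on $\nabla^2V$ implies the Harnack, reverse Poincar\'e and
entropy-cost inequalities \cite{Wan97,BGL14,BoGL01}:
\[
 (Q_1f(x))^2\le e^{C|x-x'|^2}Q_1f^2(x'),\quad
 |\nabla Q_1f|^2\le CQ_1f^2,\quad
 \KL(\nu Q_t\|\pi)\le\tfrac Ct W_2^2(\nu,\pi)\ \ (t\le1).
\]
The third inequality and exponential entropy decay give \eqref{eq:La}. Divide
the first by its exponential factor and integrate against $\pi(dx')$. This gives
$\|q_1(x,\cdot)\|_2\le e^{C(1+|x|^2)}$. With $r=1+e^{-2\lambda(t-1)}$,
hypercontractivity and interpolation yield
$\|q_t\|_2\le\|q_1\|_r\le\|q_1\|_2^{2(r-1)}$, which is \eqref{eq:Lb}.

For $t\ge1$, \eqref{eq:Lc} follows by Cauchy--Schwarz. For $t\le1$, Gr\"onwall's
lemma bounds the Langevin path by $C(1+|x|+\sup_{s\le1}|W_s|)$, which suffices.

For $t\le2$, \eqref{eq:Ld} follows from \eqref{eq:xi} and synchronous coupling.
For $t\ge1$, \eqref{eq:xi} gives $\|Q_t\xi(x)\|\le CW_2(\delta_xQ_t,\pi)$, and we
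apply Talagrand's inequality and \eqref{eq:La}. The gradient bound for $t\ge2$
follows by applying the reverse Poincar\'e inequality to
$\langle Q_{t-1}\xi,\phi\rangle$ with $\|\phi\|=1$.
\end{proof}

Under $\PP_X$, let $Y=(Y_1,\dots,Y_N)$ be \emph{independent} Langevin
diffusions, $dY_i=-\varepsilon\nabla V(Y_i)dt+\sqrt{2\varepsilon}\,dW_i$, started
at $X$. Write $y_t=y(Y(t))$ and define
\begin{equation}\label{eq:W}
 \cW_t:=\Exp\Big(-\frac1{\sqrt{2\varepsilon}}\int_0^\cdot F(Y)\cdot dW\Big)_t
   \exp\int_0^t\{\bar c(Y(s))-\|y_s\|^2\}\,ds,
\end{equation}
and $K_th(X):=\E_X[\cW_t\,h(Y(t))]$. By Lemma~\ref{lem:hyper}, $K_t$ evolves
densities: if $P_0^N=h\Pi_N$, then $P_t^N=(K_th)\Pi_N$.

Set $p:=1+2\varepsilon/k_\infty$, with conjugate exponent $p'$. From
\eqref{eq:div} and \eqref{eq:Exp}, every stopping time $\sigma\le t$ satisfies
\begin{equation}\label{eq:Wp}
 \Big\|\cW_\sigma\exp\Big(\frac12\int_0^\sigma\|y_s\|^2ds\Big)\Big\|_{L^p(\PP_X)}
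 \le e^{C^\star t}.
\end{equation}
Let $t_N:=1+\frac3{2\lambda}\log N$. Taking the product of \eqref{eq:Lb} over the
particles gives
\begin{equation}\label{eq:mix}
 \|h(Y(t_N))\|_{L^q(\PP_X)}\le C\|h\|_{2q}
 \qquad\text{if }q\ge1\text{ and }m_2(X)\le N^2 .
\end{equation}

\begin{proposition}[Invariant density and pointwise relaxation]\label{prop:inv}
The system \eqref{eq:sde} has a unique invariant law $\rho_N\Pi_N$. The density
has a positive continuous version, which satisfies $K_t\rho_N=\rho_N$ everywhere
and $\|\rho_N\|_q\le q^\gamma$ for $1<q<\infty$. For large $N$ and bounded $h$,
\begin{equation}\label{eq:relax}
 |K_th(X)-\Pi_N(h)\rho_N(X)|\le e^{-ct}\|h\|_{1+1/N}
 \qquad\text{if }t\ge C\log N\text{ and }m_2(X)\le N^2 .
\end{equation}
\end{proposition}

\begin{proof}
Lemma~\ref{lem:hyper} gives $\|K_t1\|_q\le q^\gamma$ for all $t$. A weak limit of
time averages of $K_t1$ is an invariant density with the same bounds. Uniqueness
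follows from the positivity of the transition densities.

By interior parabolic regularity, $K_1$ maps bounded functions to continuous
ones. By \eqref{eq:Wp} and \eqref{eq:Lb}, $|K_1h|\le C_{N}\|h\|_{2p'}$ on each
compact set, with a constant depending on the set. So $K_1\rho_N$ is a positive
continuous version of $\rho_N$. It is fixed by every $K_t$, since $K_t$ ignores
null sets for $t>0$.

For \eqref{eq:relax}, apply $K_t$ in four stages to the mean-zero function
$h-\Pi_N(h)\rho_N$. Lemma~\ref{lem:hyper} passes from $L^{1+1/N}$ to $L^2$ in time
$(\log N)/2\lambda$. Lemma~\ref{lem:gap} gives exponential decay in $L^2$.
Lemma~\ref{lem:hyper} passes from $L^2$ to $L^{2p'}$ in bounded time. Finally,
\eqref{eq:Wp} and \eqref{eq:mix} give a pointwise bound in time $t_N$, at the
price of a factor $Ce^{C^\star t_N}$. The result is
$CN^Ce^{-ct}\|h\|_{1+1/N}$, and the prefactor is absorbed for $t\ge C\log N$.
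\end{proof}

\section{The effective pair potential}\label{sec:R}

We define the pair potential by a linear-quadratic control problem. The link
between log-densities and control goes back to Fleming \cite{Fle78}. Quadratic
expansions of non-equilibrium quasi-potentials for mean-field models appear in
\cite{BGN16}. Our state variable is the whole predicted future of the Stein
velocity. This choice makes the energy finite and regular on atomic measures.

Let $\mathsf E:=L^2(\R_+;\mathcal H^d)$, with left shifts $\tau_tz=z(t+\cdot)$.
Define $\Xi(x):=(Q_s\xi(x))_{s\ge0}\in\mathsf E$. By \eqref{eq:Ld},
\begin{equation}\label{eq:Xi}
 \pi(\Xi)=0,\qquad\|\Xi(x)\|+\|\nabla\Xi(x)\|\le C(1+|x|).
\end{equation}
For $u\in L^2(\pi;\R^d)$ put $\mathsf Bu:=\int\nabla\Xi(x)u(x)\,\pi(dx)$. Then
$\|(\mathsf Bu)(s)\|\le Ce^{-\lambda s}\|u\|_2$. For $z\in\mathsf E$ let
\begin{equation}\label{eq:LQ}
 \mathcal Q(z):=\inf_u\int_0^\infty
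   \Big\{\|v_t\|^2+\frac1{4\varepsilon}\|u_t+v_t\|_2^2\Big\}dt,
 \qquad v_t:=z(t)+\int_0^t(\mathsf Bu_s)(t-s)\,ds,
\end{equation}
where $u$ ranges over $L^2(\R_+;L^2(\pi;\R^d))$.

The cost is a bounded quadratic form in $(z,u)$. It dominates a multiple of
$\|v\|^2+\|u\|^2$, because $\|v_t\|_2^2\le k_\infty\|v_t\|^2$. By Young's
convolution inequality it also dominates a multiple of $\|z\|^2$. Hence
$\mathcal Q(z)=\frac12\langle z,Rz\rangle$ for a self-adjoint operator $R$ with
$c\le R\le C$. Define
\begin{equation}\label{eq:Phi}
 \cR(x,x'):=\langle\Xi(x),R\,\Xi(x')\rangle,\qquad
 \Phi_N(X):=\frac1{2N}\sum_{i,j}\cR(x_i,x_j),\qquad Z_N:=\Pi_N(e^{-\Phi_N}).
\end{equation}
With $z(X):=N^{-1/2}\sum_i\Xi(x_i)$ we have $\Phi_N=\mathcal Q(z(X))$ and
$\|z(X)\|^2=N\mathcal D^2(\mu_X^N)$. Therefore
\begin{equation}\label{eq:equiv}
 cN\mathcal D^2(\mu_X^N)\le\Phi_N(X)\le CN\mathcal D^2(\mu_X^N).
\end{equation}

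\begin{lemma}[Riccati identity]\label{lem:ric}
Let $z\in H^1(\R_+;\mathcal H^d)$ and $g(x):=\nabla\Xi(x)^*Rz$. Then
\begin{equation}\label{eq:ric}
 \langle Rz,z'\rangle=\pi\big(\varepsilon|g|^2+z(0)\cdot g\big)-\|z(0)\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Splitting the integral in \eqref{eq:LQ} at time $h$ gives
\[
 \mathcal Q(z)=\inf_u\Big[\int_0^h\Big\{\|v_t\|^2
   +\frac{\|u_t+v_t\|_2^2}{4\varepsilon}\Big\}dt
   +\mathcal Q\Big(\tau_hz+\int_0^h\tau_{h-t}\mathsf Bu_t\,dt\Big)\Big].
\]
Put $U=\int_0^h\|u_t\|_2^2dt$ and let $h\downarrow0$. Then
$\tau_hz=z+hz'+o(h)$. Uniformly in $t\le h$, we have
$\|v_t-z(0)\|\le o(1)+C\sqrt{hU}$ and
$\mathsf B^*\tau_{h-t}^*R\tau_hz\to\mathsf B^*Rz=g$. So the bracket equals
\[
 \mathcal Q(z)+\int_0^h\Big\{\|z(0)\|^2+\langle Rz,z'\rangle
 +\frac{\|u_t+z(0)\|_2^2}{4\varepsilon}+\pi(g\cdot u_t)\Big\}dt+o(1)(h+U),
\]
with $o(1)$ uniform in $u$. The two terms of the integrand that contain $u_t$
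are coercive in $u_t$, with minimum $-\pi(\varepsilon|g|^2+z(0)\cdot g)$. Take the
infimum, divide by $h$ and let $h\downarrow0$.
\end{proof}

We also write $\cR$ for the integral operator of this kernel on $L^2(\pi)$. It is
positive semidefinite and of trace class. Let $r_j$ be its positive eigenvalues,
and put $\varsigma(x):=\varepsilon\tr\{\nabla\Xi(x)^*R\nabla\Xi(x)\}$.

\begin{proposition}[Identification and trace identity]\label{prop:R}
We have $(\Id+\cR)^{-1}=\Sigma$ and
\begin{equation}\label{eq:trace}
 \pi(\varsigma)=\tr A=\pi(c^\star).
\end{equation}
Moreover $\gamma_*=\frac12\sum_j\log(1+r_j)\le\gamma$, with strict inequality if
$A\ne0$. Finally, $e^{-\gamma}\le Z_N\le1$ and $Z_N\to e^{-\gamma_*}$.
\end{proposition}

\begin{proof}
By \eqref{eq:Xi}, $\cR$ is bounded from $L^2(\pi)$ to $H^1(\pi)$. Take $\eta$ in
the domain of $L$, and set $\psi=\cR\eta$ and $z=\pi(\eta\Xi)$. By symmetry of
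$Q_s$, $z(s)=\mathsf sQ_s\eta$. Hence $z(0)=\mathsf s\eta$,
$z'=-\varepsilon\pi(\Xi\,L\eta)$ and $g=\nabla\psi$. Integration by parts gives
$\pi(z(0)\cdot g)=-\langle\psi,A\eta\rangle$. So \eqref{eq:ric} becomes
\begin{equation}\label{eq:ric2}
 \varepsilon\cE(\eta+\psi,\psi)=\langle\eta+\psi,A\eta\rangle ,
\end{equation}
and this extends by continuity to $\eta\in H^1(\pi)$.

Let $\Theta=\Id-(\Id+\cR)^{-1}$. For $f\in H^1(\pi)$, take $\eta=f-\Theta f$, so
that $\psi=\Theta f$. Then \eqref{eq:ric2} reads
$\varepsilon\cE(f,\Theta f)+\langle f,A\Theta f\rangle=\langle f,Af\rangle$.
Along $f_t=e^{-t(\varepsilon L+A)}f$ this says that
$\frac d{dt}\langle f_t,\Theta f_t\rangle=-2\langle f_t,Af_t\rangle$. Since $f_t$
converges to a constant and $\Theta1=0$, integration gives $\Theta=\Id-\Sigma$.

Let $e_j$ be orthonormal eigenfunctions for the $r_j$. They have mean zero and
lie in $H^1(\pi)$. Taking $\eta=e_j$ in \eqref{eq:ric2} gives
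\begin{equation}\label{eq:eig}
 \varepsilon r_j\cE(e_j)=\langle e_j,Ae_j\rangle .
\end{equation}
In a suitable orthonormal basis of $\mathsf E$, the nonzero coordinates of
$R^{1/2}\Xi$ are the functions $\sqrt{r_j}\,e_j$. So the left sides of
\eqref{eq:eig} sum to $\pi(\varsigma)$. If $\cR\eta=0$, then
$\mathsf sQ_s\eta\equiv0$, and so $A\eta=0$. Hence the right sides sum to
$\tr A=\pi(\|\xi\|^2)$. Integrating \eqref{eq:div} with $N=1$ shows that this
equals $\pi(c^\star)$.

The Poincar\'e inequality gives $\cE(e_j)\ge\alpha$, so
$\sum_jr_j\le C^\star/(\varepsilon\alpha)=2\gamma$. The claims on $\gamma_*$
follow from $\log(1+r)<r$ for $r>0$. Jensen's inequality gives
$Z_N\ge e^{-\frac12\sum r_j}$. By the central limit theorem in $\mathsf E$,
\begin{equation}\label{eq:clt}
 \Phi_N\Longrightarrow\tfrac12\textstyle\sum_jr_j\mathsf g_j^2
 \quad\text{under }\Pi_N,
\end{equation}
with independent standard normals $\mathsf g_j$. Thus
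$Z_N\to\prod_j(1+r_j)^{-1/2}$.
\end{proof}

\section{Pointwise comparison with the Gibbs density}\label{sec:comp}

Fix $M\ge1$ and a configuration $X$ with $m_2(X)\le M$. Set
\[
 \kappa:=\frac1{3(d+8)},\qquad T:=N^\kappa,\qquad\beta:=T^{-3}=N^{-1/(d+8)}.
\]
We allow an exceptional set of indices $\cJ$ with $|\cJ|\le\beta^2N$. It is
empty in Theorem~\ref{thm:two}, and will contain the outlying particles in
Theorem~\ref{thm:sup}. Let $\cI$ be its complement, and put
\[
 \mu_\cI:=\frac1{|\cI|}\sum_{i\in\cI}\delta_{x_i},\quad
 w:=W_2(\mu_\cI,\pi),\quad\vartheta:=\sqrt w+N^{-\kappa},\quad
 \nu_t:=\frac1N\sum_{i\in\cI}\delta_{Y_i(t)} .
\]
Until Theorem~\ref{thm:two}, $N$ is large. In particular $w,\vartheta\le C$.

\subsection{The energy along independent Langevin paths}

Let $\mathcal G_t$ be generated by the paths in $\cI$ up to time $t$ and the
paths in $\cJ$ up to time $T$. The $W_i$ with $i\in\cI$ are Brownian motions in
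this filtration. For $t\le T$ define
\[
 z_t:=\frac1{\sqrt N}\sum_{i\in\cI}\Xi(Y_i(t))+\tau_tz^\cJ,\qquad
 z^\cJ(s):=\frac1{\sqrt N}\sum_{j\in\cJ}Q_{(s-T)_+}\xi\big(Y_j(s\wedge T)\big).
\]
Thus $z_t(s)=\E_X[y_{t+s}\mid\mathcal G_t]$. Put $\phi_t:=\mathcal Q(z_t)$ and
$g_t(x):=\nabla\Xi(x)^*Rz_t$. Then $z_t(0)=y_t$ and $\phi_T=\Phi_N(Y(T))$. If
$\cJ=\emptyset$, then also $\phi_0=\Phi_N(X)$.

\begin{lemma}[It\^o formula for the energy]\label{lem:ito}
For $t\le T$,
\[
 d\phi_t=\sqrt{\frac{2\varepsilon}N}\sum_{i\in\cI}g_t(Y_i)\cdot dW_i
 +\big\{\pi(\varepsilon|g_t|^2+y_t\cdot g_t)-\|y_t\|^2+\nu_t(\varsigma)\big\}dt .
\]
\end{lemma}

\begin{proof}
Let a superscript $h$ denote the action of $h^{-1}\int_0^h\tau_s\,ds$. This
operator is a contraction on $\mathsf E$ and maps it boundedly into
$H^1(\R_+;\mathcal H^d)$. For $s>0$, the scalar components of $Q_s\xi$ solve the
backward Kolmogorov equation classically. It\^o's formula for these components
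gives
\[
 dz_t^h=(z_t^h)'\,dt+\sqrt{2\varepsilon/N}\sum_{i\in\cI}\nabla\Xi^h(Y_i)\,dW_i .
\]
Apply It\^o's formula to $\mathcal Q(z_t^h)$ and use \eqref{eq:ric} to eliminate
$(z_t^h)'$. As $h\downarrow0$, we have $z_t^h\to z_t$ and
$\nabla\Xi^h(x)\to\nabla\Xi(x)$ in norm. Also $z_t^h(0)\to y_t$, because
$z_t(\cdot)$ is continuous. These quantities are pathwise bounded on $[0,T]$,
uniformly in $h\le1$. Ordinary and stochastic dominated convergence finish the
proof.
\end{proof}

\subsection{Fluctuations of the coefficients}

The functions whose empirical averages we must control are collected in
\[
 G(x):=\Big(\sum_{l=1}^d\partial_l\Xi(x)\otimes\partial_l\Xi(x),\ \
 \sum_{l=1}^dk(\cdot,x)\mathbf e_l\otimes\partial_l\Xi(x),\ \
 \varsigma(x),\ \ c^\star(x)\Big),
\]
where $(\mathbf e_l)$ is the standard basis of $\R^d$. This map takes values in a
Hilbert space and satisfies $\|G(x)\|\le C(1+|x|^2)$. Let
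$\delta_t:=\|(\nu_t-\pi)(G)\|$. Since $\|Rz_t\|^2\le C\phi_t$,
\begin{equation}\label{eq:coef}
\begin{gathered}
 |(\nu_t-\pi)(y_t\cdot g_t)|\le C\delta_t\|y_t\|\sqrt{\phi_t},\qquad
 |(\nu_t-\pi)(|g_t|^2)|\le C\delta_t\phi_t,\\
 \nu_t(|g_t|^2)\le C(1+\delta_t)\phi_t .
\end{gathered}
\end{equation}

\begin{lemma}[Deterministic envelope]\label{lem:env}
There is $C_0\ge1$ with the following property. Define
\[
 \bar\delta_t:=C_0\big\{\sqrt w\,(t\wedge1)^{-1/4}e^{-\lambda t/2}+\beta\big\},
 \qquad
 \mathcal X_t:=(\delta_t-\bar\delta_t)_+(1+\|y_t\|^2+\phi_t).
\]
Then the event $\mathcal B:=\{\int_0^T\mathcal X_t\,dt\ge\beta\}$ has probability
at most $e^{-cN^{1/4}}$.
\end{lemma}

\begin{proof}
Fix $t>0$. Let $\ell=N^{1/8}$ and $G_\ell=G\mathbf 1_{\{|x|\le\ell\}}$. We treat
the mean of $\nu_t(G_\ell)$, its fluctuation, and the remainder in turn.

Write $H=\KL(\mu_\cI Q_t\|\pi)$. Since $\pi$ has a Gaussian moment, the weighted
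Pinsker inequality \cite{BV05} gives
$\int(1+|x|^2)\,d|\mu_\cI Q_t-\pi|\le C(\sqrt H+H)$. By \eqref{eq:Lc} and
Jensen's inequality, the same integral is at most $C$. It is therefore at most
$CH^{1/4}$. Now \eqref{eq:La}, $|\cJ|/N\le\beta$ and the Gaussian tail of $\pi$
yield
\[
 \|\E_X\nu_t(G_\ell)-\pi(G)\|\le C\sqrt w\,(t\wedge1)^{-1/4}e^{-\lambda t/2}+C\beta .
\]

A sum of at most $N$ independent centered Hilbert-valued variables bounded by $b$
has norm above $u$ with probability at most $2e^{-u^2/(2Nb^2)}$ \cite{Pin94}.
Since $\|G_\ell\|\le CN^{1/4}$, the variable $\nu_t(G_\ell)$ is within
$N^{-1/8}\le\beta$ of its mean, except with probability $2e^{-cN^{1/4}}$.

By \eqref{eq:Lc} and a union bound, there is $C'$ such that
$|Y_i(t)|\le\max\{\ell,C'e^{-\lambda t}|x_i|\}$ for all $i$, except with
probability $CNe^{-c\ell^2}$. On this event,
\[
 \|\nu_t(G-G_\ell)\|\le Ce^{-2\lambda t}\int_{|x|>\ell/C'}|x|^2\,d\mu_\cI
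 \le Ce^{-2\lambda t}(w^2+\beta).
\]
The last step uses $|x|^2\mathbf 1_{\{|x|>2u\}}\le4(|x|-u)_+^2$ and an optimal
coupling of $\mu_\cI$ with $\pi$.

So $\PP_X(\delta_t>\bar\delta_t)\le e^{-cN^{1/4}}$ when $C_0$ is large. By
\eqref{eq:Lc} and \eqref{eq:Xi}, the $L^2(\PP_X)$ norm of
$\delta_t(1+\|y_t\|^2+\phi_t)$ is at most $N^C$. Cauchy--Schwarz, integration in
$t$ and Markov's inequality give the claim.
\end{proof}

\subsection{A time-dependent inverse temperature}

\begin{proposition}[Comparison with additive error]\label{prop:comp}
For every admissible $\cJ$,
\begin{equation}\label{eq:compJ}
 Z_N\rho_N(X)\le e^{C\vartheta}+e^{-cT}.
\end{equation}
If $\cJ=\emptyset$, then
\begin{equation}\label{eq:comp}
 \exp\{-e^{C\vartheta}\Phi_N(X)-C\vartheta\}-e^{-cT}\le Z_N\rho_N(X)
 \le\exp\{-e^{-C\vartheta}\Phi_N(X)+C\vartheta\}+e^{-cT}.
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:relax} with $h=e^{-\Phi_N}$, we may replace $Z_N\rho_N(X)$ by
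$\E_X[\cW_Te^{-\phi_T}]$. By \eqref{eq:Wp}, Lemma~\ref{lem:env} and
$\kappa<1/4$, every stopping time $\sigma\le T$ of the original filtration
satisfies
\begin{equation}\label{eq:bad}
 \E_X[\cW_\sigma;\mathcal B]\le e^{C^\star T}\PP_X(\mathcal B)^{1/p'}\le e^{-T}.
\end{equation}

\emph{Step 1: factorization.} Let $a_t>0$ be deterministic and absolutely
continuous, and define
\[
 d\cM^\cI=-\frac1{\sqrt{2\varepsilon N}}\sum_{i\in\cI}
   (y_t+2\varepsilon a_tg_t)(Y_i)\cdot dW_i,\qquad
 d\cM^\cJ=-\frac1{\sqrt{2\varepsilon N}}\sum_{j\in\cJ}y_t(Y_j)\cdot dW_j .
\]
The first is a local martingale for $(\mathcal G_t)$, and the second for the
original filtration. Lemma~\ref{lem:ito} and \eqref{eq:W} give the pathwise
identity
\begin{equation}\label{eq:fact}
 \cW_te^{-a_t\phi_t}
 =e^{-a_0\phi_0}\Exp(\cM^\cI)_t\Exp(\cM^\cJ)_t\exp\int_0^t\Lambda_s\,ds ,
\end{equation}
where, omitting the time index,
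\begin{equation}\label{eq:Lambda}
 \Lambda=a(\nu-\pi)(y\cdot g+\varepsilon|g|^2)
  +(a-1)\{\|y\|^2+a\varepsilon\nu(|g|^2)\}-\dot a\phi+\bar c-a\nu(\varsigma).
\end{equation}
The trace identity \eqref{eq:trace} cancels the leading part of the last two
terms:
\begin{equation}\label{eq:cancel}
 \bar c-a\nu(\varsigma)=\frac1N\sum_{j\in\cJ}c^\star(Y_j)
  +(\nu-\pi)(c^\star-a\varsigma)+(1-a)\pi(\varsigma).
\end{equation}

\emph{Step 2: choice of $a$.} For a constant $C_1\ge2$ to be fixed, let
\[
 \omega_t:=C_1\Big\{\beta+\int_t^T(\bar\delta_s+\bar\delta_s^2)\,ds
   +\Big(\int_t^T\bar\delta_s^2\,ds\Big)^{1/2}\Big\}.
\]
Then $\omega_t\le CC_1(\sqrt w\,e^{-\lambda t/2}+\beta T)$. Since
$\beta T^2=N^{-\kappa}$,
\begin{equation}\label{eq:omega}
 -\dot\omega\ge C_1\{\bar\delta+\bar\delta^2(1+1/\omega)\},\qquad
 \omega_0+\int_0^T(\bar\delta_t+\omega_t)\,dt\le CC_1\vartheta .
\end{equation}
We take $a=e^{-\omega}$ for the upper bounds and $a=e^{\omega}$ for the lower
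bound. In both cases $a/|a-1|\le1+1/\omega$. Given any constant $C_2$, Young's
inequality and \eqref{eq:omega} therefore give, for $C_1$ large enough,
\begin{equation}\label{eq:absorb}
 C_2a\bar\delta\big(\|y\|\sqrt\phi+\phi\big)
 \le\tfrac12|a-1|\|y\|^2
   +a\big\{\tfrac12C_2^2\bar\delta^2(1+1/\omega)+C_2\bar\delta\big\}\phi
 \le\tfrac12|a-1|\|y\|^2+|\dot a|\phi .
\end{equation}
The values of $C_2$ needed below come from \eqref{eq:coef} and
\eqref{eq:brackets}, and do not depend on $C_1$.

\emph{Step 3: upper bounds.} Let $a=e^{-\omega}$, so that $a\le1$ and
$\dot a\ge0$. Put
$\Gamma_t=\frac\beta2\langle\cM^\cI\rangle_t+\frac1{2\beta}\langle\cM^\cJ\rangle_t$.
By \eqref{eq:coef} and $|\cJ|\le\beta^2N$,
\begin{equation}\label{eq:brackets}
 \dot\Gamma\le C\beta\|y\|^2+Ca(\beta+\delta)\phi .
\end{equation}
Since $\omega\ge C_1\beta$, the first term is at most $\frac12(1-a)\|y\|^2$ when
$C_1$ and then $N$ are large. Insert \eqref{eq:coef} and \eqref{eq:cancel} into
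\eqref{eq:Lambda}. Use $\beta\le\bar\delta$ and
$\delta\le\bar\delta+(\delta-\bar\delta)_+$, and apply \eqref{eq:absorb}. This
gives
\[
 \Lambda+\dot\Gamma\le C(\bar\delta+\omega+\mathcal X).
\]
Outside $\mathcal B$, the right side has integral at most $C\vartheta$. There,
\eqref{eq:fact} yields
\[
 \cW_Te^{-\phi_T}\le e^{C\vartheta-a_0\phi_0}
 \Big[\Exp(\cM^\cI)_T\,e^{-\frac\beta2\langle\cM^\cI\rangle_T}\Big]
 \Big[\Exp(\cM^\cJ)_T\,e^{-\frac1{2\beta}\langle\cM^\cJ\rangle_T}\Big].
\]
Apply H\"older's inequality with exponents $1+\beta$ and $1+1/\beta$, and then
\eqref{eq:Exp} to each bracket in its own filtration. The product of the brackets
has expectation at most one. Since $\phi_0\ge0$, this and \eqref{eq:bad} prove
\eqref{eq:compJ}. When $\cJ=\emptyset$ we have $\phi_0=\Phi_N(X)$, and the upper
bound in \eqref{eq:comp} follows.

\emph{Step 4: lower bound.} Let $\cJ=\emptyset$ and $a=e^\omega$. Now
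$1\le a\le C$ and $\dot a\le0$, so the same substitutions give
$\Lambda\ge-C(\bar\delta+\omega+\mathcal X)$. Let $\sigma$ be the first time that
$\int_0^t\mathcal X_s\,ds$ reaches $\beta$, capped at $T$. By \eqref{eq:fact},
\[
 e^{-a_0\Phi_N(X)-C\vartheta}\Exp(\cM^\cI)_t\le\cW_te^{-\phi_t},\qquad t\le\sigma .
\]
By \eqref{eq:Wp}, the stopped exponential is bounded in $L^p$ over all stopping
times. It is thus a true martingale, and
\[
 e^{-a_0\Phi_N(X)-C\vartheta}\le\E_X[\cW_\sigma e^{-\phi_\sigma}]
 \le\E_X[\cW_Te^{-\phi_T}]+\E_X[\cW_\sigma;\mathcal B].
\]
We conclude by \eqref{eq:bad}.
\end{proof}

\subsection{Two-sided bounds}

At large energies the additive error in \eqref{eq:comp} dominates. In that range
we can afford to lose a power of $N$.

\begin{lemma}[Bounds with polynomial loss]\label{lem:crude}
We have $N^{-C}e^{-C\Phi_N(X)}\le\rho_N(X)\le N^Ce^{-c\Phi_N(X)}$.
\end{lemma}

\begin{proof}
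We use $\rho_N(X)=\E_X[\cW_{t_N}\rho_N(Y(t_N))]$. Let $m$ be the restriction of
$z(X)$ to $[0,t_N]$, so that $m_s=\E_Xy_s$. By \eqref{eq:Ld},
$\|z(X)\|^2-C\le\|m\|^2\le\|z(X)\|^2\le CN$.

For the lower bound, Paley--Zygmund and $\|\rho_N\|_2\le2^\gamma$ give
$\Pi_N(\rho_N\ge\frac12)\ge4^{-1-\gamma}$. By \eqref{eq:Lb}, the
$\chi^2$-divergence of the law of $Y(t_N)$ from $\Pi_N$ is $O(N^{-2})$. So the
event $E=\{\rho_N(Y(t_N))\ge\frac12\}$ has probability at least $c$. Independence
gives $\E_X\|y_s\|^2\le\|m_s\|^2+C$. With \eqref{eq:div} and
$|c^\star(x)|\le C(1+|x|)$, this yields
$\E_X|\log\cW_{t_N}|\le C(t_N+\|m\|^2)$. Jensen's inequality conditionally on $E$
proves the lower bound.

For the upper bound, H\"older's inequality with exponents $p,2p',2p'$, together
with \eqref{eq:Wp} and \eqref{eq:mix}, gives
\[
 \rho_N(X)\le N^C\Big(\E_X\exp\Big\{-\int_0^{t_N}\|y_s\|^2ds\Big\}\Big)^{1/(2p')}.
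\]
For $0<b\le1$, the inequality $\|y\|^2\ge2b\langle y,m\rangle-b^2\|m\|^2$ gives
\[
 \int_0^{t_N}\|y_s\|^2ds\ge b\|m\|^2+2b\cM_{t_N},\qquad
 \cM_{t_N}:=\int_0^{t_N}\langle y_s-m_s,m_s\rangle\,ds .
\]
Here $\cM_{t_N}$ is the terminal value of the martingale whose integrand against
$dW_i(t)$ is
$\sqrt{2\varepsilon/N}\int_t^{t_N}\nabla Q_{s-t}\xi(Y_i(t))^*m_s\,ds$. By
\eqref{eq:Ld} and Young's convolution inequality,
\[
 \langle\cM\rangle_{t_N}\le\int_0^{t_N}f(t)\{1+m_2(Y(t))\}\,dt
\]
for a deterministic $f\ge0$ with $\int f\le C\|m\|^2$. Independence, Jensen's
inequality and \eqref{eq:Lc} give $\E_Xe^{u\,m_2(Y(t))}\le e^{Cu}$ for
$0\le u\le c_0N$. For small $b$, Jensen's inequality in time then gives
\[
 \E_Xe^{-2b\cM_{t_N}}\le\big(\E_Xe^{8b^2\langle\cM\rangle_{t_N}}\big)^{1/2}
 \le e^{Cb^2\|m\|^2}.
\]
Choose $b$ so that also $Cb\le\frac12$, and use \eqref{eq:equiv}.
\end{proof}

\begin{theorem}[Gaussian bounds and Gibbs asymptotics]\label{thm:two}
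Under Assumption~\ref{ass:main}, for each $M$ there are $c,C>0$ such that, for
all $N\ge1$ and all $X$ with $m_2(X)\le M$,
\begin{equation}\label{eq:two}
 c\,e^{-CN\mathcal D^2(\mu_X^N)}\le\rho_N(X)\le C\,e^{-cN\mathcal D^2(\mu_X^N)} .
\end{equation}
If in addition $\Phi_N(X)\le cN^\kappa$, then
\begin{equation}\label{eq:gibbs}
 \big|\log(Z_N\rho_N(X))+\Phi_N(X)\big|
 \le C\big\{W_2(\mu_X^N,\pi)^{1/2}+N^{-\kappa}\big\}\{1+\Phi_N(X)\}.
\end{equation}
\end{theorem}

\begin{proof}
Any finite range of $N$ is covered by continuity and positivity of $\rho_N$ on
the compact set $\{m_2\le M\}$. Let $N$ be large. If $\Phi_N\le c'T$ with $c'$
small, the additive errors in \eqref{eq:comp} are at most $N^{-\kappa}$ times the
main terms. Taking logarithms gives \eqref{eq:gibbs}. It also gives
\eqref{eq:two}, by \eqref{eq:equiv} and $e^{-\gamma}\le Z_N\le1$. If
$\Phi_N>c'T$, the powers of $N$ in Lemma~\ref{lem:crude} are absorbed into the
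exponentials.
\end{proof}

\section{Domination by the product target}\label{sec:dom}

A maximum principle will reduce the supremum of $\rho_N$ to configurations with
KSD of order $N^{-1/2}$. For rapidly decaying kernels, a vanishing KSD need not
imply tightness \cite{GM17}. At the scale $N^{-1/2}$ it does, because each atom
has mass at least $1/N$.

\begin{lemma}[Coercivity on empirical measures]\label{lem:coer}
Under Assumptions~\ref{ass:main} and \ref{ass:stat}, for all $N$, all $X$ and
$1\le u\le u'$,
\begin{equation}\label{eq:coer}
 m_2(X)\le C(1+\|y(X)\|^2),\qquad
 \int_{u\le|x|\le u'}|x|^2\,d\mu_X^N
 \le C\Big\{\frac{(u')^{1+d/2}}{\sqrt N}\|y(X)\|+\frac1{u^2}\Big\}.
\end{equation}
Moreover, $\pi$ is the only law with finite first moment and zero KSD.
\end{lemma}

\begin{proof}
Inserting the spectral representation of $k$ gives
\[
 \KSD^2(\mu\|\pi)=\int\big|\mathcal F(\nabla\mu+\mu\nabla V)(\zeta)\big|^2\,
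 \widehat\Psi(\zeta)\,d\zeta ,
\]
where $\mathcal F$ is the Fourier transform. If this vanishes, then
$\nabla(e^V\mu)=0$ in distributions, and so $\mu=\pi$.

Apply $W_2^2(\nu,\pi)\le\alpha^{-2}I(\nu\|\pi)$ to the standard Gaussian law
centered at $x$. Since the Hessian is bounded, this gives
$|\nabla V(x)|\ge\alpha|x|-C$.

Now let $\mu=\mu_X^N$. Choose a Schwartz function $\varphi\ge0$ with compactly
supported Fourier transform and $\varphi\ge1$ on $[-1,1]^d$. By Plancherel's
theorem, $f=\varphi*(\nabla\mu+\mu\nabla V)$ satisfies
$\|f\|_{L^2(dx)}\le C\KSD(\mu\|\pi)$. As $\nabla V$ is Lipschitz,
\[
 |\nabla V|\,(\varphi*\mu)\le|f|+\big(|\nabla\varphi|+C|\cdot|\varphi\big)*\mu .
\]
For $n\in\mathbb Z^d$, let $\mu_n$ be the mass of the cube $n+[0,1)^d$. Put
$\langle n\rangle=1+|n|$, $b_n=\langle n\rangle\mu_n$ and
$\chi_n=\langle n\rangle^{-d-3}$. Integrating the last inequality over each cube
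gives
\[
 b_n\le\eta_n+C\sum_{n'}\chi_{n-n'}\mu_{n'},\qquad
 \|\eta\|_{\ell^2}\le C\KSD(\mu\|\pi),
\]
with $\eta\ge0$. Splitting the sum at $\langle n'\rangle=K$, we get
$b\le\eta+CK^{-1}\chi*b+C_K\chi$. We have $\chi\in\ell^1$ and $\chi*\chi\le C\chi$,
and $b$ has finite support. For a large fixed $K$, iteration therefore yields
\begin{equation}\label{eq:cubes}
 b_n\le\eta'_n+C\chi_n,\qquad\|\eta'\|_{\ell^2}\le C\KSD(\mu\|\pi).
\end{equation}
Multiplying by $\langle n\rangle$ and summing over the cubes that meet the
annulus proves the second bound in \eqref{eq:coer}.

For the first bound, each $n$ satisfies $b_n\le2C\chi_n$ or $b_n\le2\eta'_n$. In
the former case $\langle n\rangle^2\mu_n\le2C\langle n\rangle^{-d-2}$. In the
latter, $\mu_n\le N\mu_n^2$ gives
$\langle n\rangle^2\mu_n\le Nb_n^2\le4N(\eta'_n)^2$. Sum over $n$.
\end{proof}

\begin{theorem}[Sharp pointwise domination]\label{thm:sup}
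Under Assumptions~\ref{ass:main} and \ref{ass:stat},
\[
 \sup_{N\ge1}\|\rho_N\|_\infty<\infty,\qquad
 \lim_{N\to\infty}\|\rho_N\|_\infty=(\det\Sigma)^{-1/2}=e^{\gamma_*}<e^\gamma .
\]
In particular, $P_\infty^N\le e^{C^\star/(2\varepsilon\alpha)}\,\pi^{\otimes N}$
for all large $N$.
\end{theorem}

\begin{proof}
\emph{Maximum principle.} Let $\mathcal K_N=\{X:\|y(X)\|^2\le2C^\star+2\}$, and
let $\sigma$ be the time at which $Y$ enters $\mathcal K_N$. The process
$\cW_t\rho_N(Y(t))$ is a continuous martingale, so
\[
 \rho_N(X)=\E_X[\cW_\sigma\rho_N(Y(\sigma));\sigma\le t]
          +\E_X[\cW_t\rho_N(Y(t));\sigma>t].
\]
Up to $\sigma$, the second factor in \eqref{eq:W} is at most one. Hence the first
term is at most $\sup_{\mathcal K_N}\rho_N$. By \eqref{eq:Wp}, the second term is
at most $e^{-t}\|\rho_N(Y(t))\|_{L^{p'}(\PP_X)}$, which tends to zero as
$t\to\infty$ by \eqref{eq:Lb}. Thus $\|\rho_N\|_\infty=\sup_{\mathcal K_N}\rho_N$.
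By Lemma~\ref{lem:coer}, $\mathcal K_N\subset\{m_2\le M\}$ with $M$ independent
of $N$. The uniform bound now follows from \eqref{eq:two}.

\emph{Upper limit.} Let $X^N\in\mathcal K_N$ be a maximizer. The measures
$\mu^N_{X^N}$ have bounded second moments and KSD tending to zero. Since $\xi$ is
continuous with linear growth, each weak limit point has zero KSD. So they
converge weakly to $\pi$.

Take $\cJ=\{i:|x_i|>\sqrt M/\beta\}$, which has at most $\beta^2N$ elements. Then
$\mu_\cI$ also converges weakly to $\pi$. Because $\beta^{-1-d/2}N^{-1/2}\to0$,
\eqref{eq:coer} gives
\[
 \limsup_{N\to\infty}\int_{|x|\ge u}|x|^2\,d\mu_\cI\le Cu^{-2}.
\]
Hence $W_2(\mu_\cI,\pi)\to0$, and so $\vartheta\to0$. By \eqref{eq:compJ} and
Proposition~\ref{prop:R}, $\limsup_N\|\rho_N\|_\infty\le e^{\gamma_*}$.

\emph{Lower limit.} Fix $\eta>0$. The limit in \eqref{eq:clt} is smaller than
$\eta$ with positive probability. Also $W_2(\mu_X^N,\pi)\to0$ in
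$\Pi_N$-probability. So there are configurations $X^N$ with $\Phi_N(X^N)<\eta$
and $W_2(\mu_{X^N}^N,\pi)\to0$. By \eqref{eq:gibbs},
$\liminf_N\rho_N(X^N)\ge e^{\gamma_*-\eta}$.

Finally, $\xi(x)\ne0$ for every $x$ by the last assertion of
Lemma~\ref{lem:coer}. So $A\ne0$ and $\gamma_*<\gamma$.
\end{proof}

\begin{remark}[Why exceptional particles are needed]
A particle at distance of order $\sqrt N$ changes both $\|y\|^2$ and $m_2$ by an
amount of order one. So membership of $\mathcal K_N$ does not force convergence
in $W_2$, and \eqref{eq:gibbs} alone does not give the sharp constant. Once the
paths of the outliers are revealed, they act as a known shift $z^\cJ$ of the
state. The only fact then needed about the initial energy is $\phi_0\ge0$.
\end{remark}

\begin{corollary}[Last-iterate domination]\label{cor:last}
Under Assumptions~\ref{ass:main} and \ref{ass:stat}, let
$P_0^N=\mu_0^{\otimes N}$ with $\mu_0\le K\pi$. There are $C$ and $N_0=N_0(K)$
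such that, for $N\ge N_0$ and $t\ge C\log N$,
\[
 \|dP_t^N/d\Pi_N-\rho_N\|_\infty\le1/N .
\]
Consequently, uniformly over such $t$ and over all measurable
$\ell:(\R^d)^N\to[0,\infty]$,
\begin{equation}\label{eq:loss}
 \int\ell\,dP_t^N\le\big(e^{\gamma_*}+o(1)\big)\int\ell\,d\Pi_N ,
\end{equation}
and no smaller constant has this property.
\end{corollary}

\begin{proof}
Let $h=dP_0^N/d\Pi_N$ and $h_t=K_th-\rho_N$. Since $h\le K^N$ and $\Pi_N(h)=1$,
we have $\|h\|_{1+1/N}\le K$. By \eqref{eq:relax}, there is $s_N=C\log N$ such
that $|h_t|\le N^{-2}$ on $\{m_2\le N^2\}$ for all $t\ge s_N$. Also
$\|h_{s_N}\|_\infty\le K^Ne^{C^\star s_N}+C$. Outside $\{m_2\le N^2\}$,
\eqref{eq:coer} gives $\|y\|^2-\bar c\ge cN^2$. Apply the strong Markov property
at the earlier of $t-s_N$ and the entrance time of this set. This gives
\[
 \|h_t\|_\infty\le N^{-2}+e^{-cN^2(t-s_N)}\|h_{s_N}\|_\infty ,
\]
which is at most $1/N$ for $t\ge s_N+1$ and large $N$. The remaining claims
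follow from Theorem~\ref{thm:sup}.
\end{proof}

\section{Concrete applications: standard kernels and an exact example}
\label{sec:examples}

\begin{corollary}[Standard kernels, convex and nonconvex targets]
Let $V\in C^3$ have bounded Hessian and be the sum of a strongly convex function
and a bounded function. Let $k$ be a Gaussian kernel, an inverse multiquadric
kernel, or a Mat\'ern kernel of smoothness greater than $2$, with any fixed
bandwidth and amplitude. Then Theorems~\ref{thm:two} and \ref{thm:sup} and
Corollary~\ref{cor:last} hold for every $\varepsilon>0$.
\end{corollary}

\begin{proof}
The Bakry--\'Emery and Holley--Stroock criteria \cite{BGL14} give the LSI. Each
kernel has the form $\Psi(x-x')$ with $\Psi\in C_b^4$ even. So
$c^\star=\Psi(0)\Delta V-\Delta\Psi(0)$ is bounded. Each $\Psi$ is a scale
mixture of Gaussians. Its spectral density is therefore a mixture of Gaussian
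densities, and is bounded below on compact sets.
\end{proof}

This covers the nonconvex potential $\frac m2|x|^2+a\cos(bx_1)$ considered in
\cite[Section 8]{BK26}. As an illustration of \eqref{eq:loss}, for large $N$ and
$t\ge C\log N$, Hoeffding's inequality transfers to every measurable
$f:\R^d\to[0,1]$ and every $u>0$:
\[
 P_t^N\big(|\mu_X^N(f)-\pi(f)|\ge u\big)\le2e^{\gamma}e^{-2Nu^2}.
\]

\begin{remark}[An exact example, and the role of the sign]
Let $V=|x|^2/2$ and $k\equiv b>0$, as in \cite[Section 7.4.2]{BK26}. The system
is linear, and
\[
 \rho_N(X)=(1+b/\varepsilon)^{d/2}
 \exp\Big\{-\frac b{2\varepsilon N}\Big|\sum_ix_i\Big|^2\Big\}.
\]
Here $A$ is $b$ times the projection onto linear functions, so \eqref{eq:Sigma}
gives $\cR(x,x')=(b/\varepsilon)\,x\cdot x'$. The left side of \eqref{eq:gibbs}
vanishes identically. Moreover $\gamma_*=\frac d2\log(1+b/\varepsilon)$, while
$\gamma=db/(2\varepsilon)$.

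The formula for $\rho_N$ remains valid for $-\varepsilon<b<0$. The dynamics is
then still contractive, and $\KL(P_\infty^N\|\Pi_N)$ is still independent of $N$.
But $\rho_N$ is unbounded. Pointwise domination thus depends on the positivity of
the kernel in a way that the entropy bound does not reveal.
\end{remark}

\section{Conclusion and discussion}\label{sec:disc}

For the usual kernels and large $N$, the constant in the entropy estimate
\eqref{eq:BK} bounds the log-likelihood ratio everywhere. Two questions remain
open.

\subsection{General kernels}
Theorem~\ref{thm:two} needs only Assumption~\ref{ass:main}. The proof of
Theorem~\ref{thm:sup} gives $\sup_N\|\rho_N\|_\infty<\infty$ whenever the sets
$\mathcal K_N$ have uniformly bounded second moments. We do not know whether
$\rho_N$ is bounded without such a condition.

\subsection{Dependence on the parameters}
The limit $\gamma_*$ is explicit. The threshold on $N$ beyond which
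$\rho_N\le e^\gamma$ is not, and our estimates are not uniform as
$\varepsilon\downarrow0$ or $d\to\infty$. We do not know whether
$\rho_N\le e^\gamma$ holds for every $N$. The exponent $\kappa$ in
\eqref{eq:gibbs} has not been optimized.

\appendix

\section{Semigroup estimates relative to the product target}

Let $S_t$ be the Markov semigroup of \eqref{eq:sde}. Define
\[
 \mathfrak b(f,h):=\int h\,F\cdot\nabla f\,d\Pi_N,\qquad
 \mathfrak a:=\varepsilon\cE-\mathfrak b .
\]
For $f\in C_c^\infty$, \eqref{eq:div} gives
$2\mathfrak b(f,f)=\int(\bar c-\|y\|^2)f^2\,d\Pi_N$. Hence
\[
 \||F|f\|_2^2\le k_\infty\big\{C^\star\|f\|_2^2+2\||F|f\|_2\,\cE(f)^{1/2}\big\}.
\]
By Young's inequality and density, every $f\in H^1(\Pi_N)$ satisfies
\begin{equation}\label{eq:form}
 \mathfrak b(f,f)\le\tfrac12C^\star\|f\|_2^2,\qquad
 \||F|f\|_2^2\le2k_\infty C^\star\|f\|_2^2+4k_\infty^2\cE(f).
\end{equation}
So $\mathfrak a$ is a closed sectorial form on $H^1(\Pi_N)$.

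\begin{lemma}[Duality and hypercontractivity]\label{lem:hyper}
The semigroup of $\mathfrak a$ is $S_t$, and its adjoint in $L^2(\Pi_N)$ is $K_t$.
If $1<r,q<\infty$ and $q-1\le(r-1)e^{2\lambda t}$, then
$\|K_th\|_q\le q^\gamma\|h\|_r$.
\end{lemma}

\begin{proof}
By Girsanov's theorem, $K_t$ is the Feynman--Kac semigroup of
$-\varepsilon\sum_iL_i-F\cdot\nabla+\bar c-\|y\|^2$. By \eqref{eq:div}, this is
the formal adjoint of the generator of $S_t$. On a ball with Dirichlet
conditions, the form semigroup and its adjoint are therefore the killed versions
of $S_t$ and $K_t$. Let the balls exhaust the space. The killed semigroups
converge to $S_t$ and $K_t$ by non-explosion. They converge to the semigroup of
$\mathfrak a$ and its adjoint because $C_c^\infty$ is dense in $H^1(\Pi_N)$.

The bound is Gross's argument \cite{Gro75}. Let $f$ be bounded above and below by
positive constants. Put $f_t=S_tf$ and $\theta(t)=1+(q'-1)e^{2\lambda t}$, where
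$q'$ is conjugate to $q$. With $g=f_t^{\theta/2}/\|f_t^{\theta/2}\|_2$,
\[
 \frac d{dt}\log\|f_t\|_\theta
 =\frac{\dot\theta}{\theta^2}\int g^2\log g^2\,d\Pi_N
  -\frac{4\varepsilon(\theta-1)}{\theta^2}\cE(g)+\frac2\theta\mathfrak b(g,g)
 \le\frac{C^\star}\theta ,
\]
by the LSI and \eqref{eq:form}. Since
$\int_0^\infty C^\star\theta^{-1}dt=\gamma\log q$, we get
$\|S_tf\|_{\theta(t)}\le q^\gamma\|f\|_{q'}$. Positivity and approximation extend
this to all $f$. The hypothesis means that $r'\le\theta(t)$, so duality gives the
claim.
\end{proof}

\begin{lemma}[Uniform $L^2$ decay]\label{lem:gap}
For large $N$ and all $h\in L^2(\Pi_N)$ with $\Pi_N(h)=0$, we have
$\|K_th\|_2\le Ce^{-ct}\|h\|_2$.
\end{lemma}

\begin{proof}
We use the Hoeffding decomposition \cite{Hoe48}. Let $\mathsf p_i$ integrate out
$x_i$, and let $\mathsf q_i=\Id-\mathsf p_i$. A function has level $m$ if
$\sum_i\mathsf q_if=mf$. Distinct levels are orthogonal in $L^2$ and for $\cE$,
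and $\cE(f)\ge\alpha m\|f\|_2^2$ on level $m$.

Let $f,h\in H^1(\Pi_N)$ have levels $1\le m\le n$. We claim that
\begin{equation}\label{eq:levels}
\begin{gathered}
 \mathfrak b(f,f)\le C\sqrt{m/N}\,\cE(f),\qquad
 \mathfrak b(f,h)=0\quad\text{if }n\ge m+2,\\
 |\mathfrak b(f,h)|\le C\sqrt{n/N}\sqrt{\cE(f)\cE(h)}\quad\text{if }n=m+1 .
\end{gathered}
\end{equation}
Write $\mathfrak b(f,h)=N^{-1}\sum_{i,j}\langle h,T_{ij}f\rangle$ with
$T_{ij}=B(x_i,x_j)\cdot\nabla_i$. We shall use $|B(x,x')|\le C(1+|x'|)$ and
\begin{equation}\label{eq:weight}
 \int(1+|x|^2)g^2\,d\pi\le C\{\cE(g)+\|g\|_2^2\}.
\end{equation}
The latter follows from the entropy inequality, the Gaussian moment of $\pi$ and
the LSI.

The operator $T_{ij}$ satisfies $T_{ij}\mathsf p_i=0$ and commutes with
$\mathsf q_l$ for $l\ne i,j$. So it raises the level by at most one, which proves
the vanishing claim. By \eqref{eq:weight}, the terms with $i=j$ contribute at
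most
\[
 CN^{-1}\{\cE(h)+N\|h\|_2^2\}^{1/2}\cE(f)^{1/2}\le CN^{-1/2}\sqrt{\cE(f)\cE(h)} .
\]

For $i\ne j$, split $h$ into its four components under $\mathsf p_i,\mathsf q_i$
and $\mathsf p_j,\mathsf q_j$, and compare levels in the other variables. Since
$n\ge m$, the component $\mathsf p_i\mathsf p_jh$ does not contribute, and the two
mixed components pair only with $\mathsf q_i\mathsf p_jf$. The pairing with
$\mathsf q_i\mathsf p_jh$ vanishes, because $\int B(x,x')\pi(dx')=0$. Let
$\mathsf s_i$ denote $\mathsf s$ acting in the variable $x_i$. Integrating by
parts in $x_i$ in the other mixed pairing, we find
\[
 \langle h,T_{ij}f\rangle
 =-\langle\mathsf s_if,\mathsf s_jh\rangle
  +\langle\mathsf q_i\mathsf q_jh,T_{ij}f\rangle .
\]
The first term vanishes if $n\ne m$. For $h=f$, its total contribution is
\[
 -\frac1N\Big\|\sum_i\mathsf s_if\Big\|_2^2+\frac1N\sum_i\|\mathsf s_if\|_2^2
 \le\frac CN\cE(f).
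\]
For the second term, \eqref{eq:weight} and the Poincar\'e inequality in $x_j$ give
\[
 \sum_{i\ne j}\big\||B(x_i,x_j)|\,\mathsf q_i\mathsf q_jh\big\|_2^2
 \le C\sum_{i\ne j}\|\nabla_j\mathsf q_ih\|_2^2=C(n-1)\cE(h).
\]
Since $\sum_{i\ne j}\|\nabla_if\|_2^2\le N\cE(f)$, Cauchy--Schwarz completes the
proof of \eqref{eq:levels}.

Fix an integer $K\ge\max\{1,2\gamma\}$. For $f\in H^1(\Pi_N)$, let
$f_1,\dots,f_K$ be its components of levels $1,\dots,K$, and let $f_{K+1}$ be the
sum of the higher ones. For large $N$ we have
$\mathfrak a(f_n,f_n)\ge\frac\varepsilon2\cE(f_n)$. This follows from
\eqref{eq:levels} when $n\le K$, and from \eqref{eq:form} when $n=K+1$. For
$m\ne n$, \eqref{eq:form} gives
$|\mathfrak a(f_m,f_n)|\le C\sqrt{\cE(f_m)\cE(f_n)}$. By \eqref{eq:levels}, this
bound gains a factor $N^{-1/2}$ if $n=m+1$, and the term vanishes if $n\ge m+2$.
Hence, for $0<\theta<1$,
\[
 \sum_{n=1}^{K+1}\theta^{-2n}\mathfrak a(f,f_n)
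 \ge\Big(\frac\varepsilon2-C\theta-\frac C{\theta\sqrt N}\Big)
    \sum_{n=1}^{K+1}\theta^{-2n}\cE(f_n).
\]
Choose $\theta$ small and then $N$ large. It follows that
$\sum_n\theta^{-2n}\|(S_tf)_n\|_2^2$ decays exponentially, at a rate independent
of $N$. This sum is comparable to the $\Pi_N$-variance of $S_tf$, uniformly in
$N$. Duality gives the lemma.
\end{proof}

\end{document}
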